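# The number of strongly regular solutions of affine semidefinite cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector complementarity constraint with $m$ pairs has $2^m$ polyhedral branches, and the associated linear complementarity problem has at most $2^m$ strongly regular solutions. We ask what replaces this number for a semidefinite cone complementarity constraint of order $n$. Let $D_n=2,6,28,204,2328,\dots$ be the degree of the complex variety $XY=0$ of pairs of symmetric matrices. We first show that, under an explicit rescaling of the matrix entries, the semidefinite complementarity set converges to a union of exactly $D_n$ polyhedral cones indexed by lattice paths. We deduce that the largest number of strongly regular solutions of a semidefinite linear complementarity problem, with an arbitrary linear operator, lies between $2^{-n}D_n$ and $D_n$. It is therefore $(\pi/2)^{n^2/2+O(n)}$. The upper bound is attained for $n\le3$.

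## 1 Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, $N=n(n+1)/2$ for its dimension, and $\mathcal S^n_+$ for the positive semidefinite cone. Ding, Sun and Ye [5] studied mathematical programs with semidefinite cone complementarity constraints (SDCMPCC) through the graph of the normal cone mapping $N_{\mathcal S^n_+}$. Up to the sign of $Y$, this graph is
$$\Omega:=\{(X,Y)\in\mathcal S^n_+\times\mathcal S^n_+ : XY=0\}.$$
Given a linear operator $M:\mathcal S^n\to\mathcal S^n$, not necessarily monotone or self-adjoint, and $Q\in\mathcal S^n$, consider the problem
$$\text{(SDLCP)}\qquad \text{find } X\in\mathcal S^n \text{ such that } (X,\,MX+Q)\in\Omega. \tag{1}$$
A solution is *strongly regular* [14] if it has a neighborhood that contains exactly one solution for each $Q'$ near $Q$, and this solution is Lipschitz in $Q'$. Let $s_n$ be the largest number of strongly regular solutions of (1) over all $M$ and $Q$.

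For a program with $m$ scalar complementarity constraints (MPCC), the complementarity set is a union of $2^m$ polyhedral branches. Each branch holds at most one isolated solution of a linear complementarity problem, and the problem $y_i=1-x_i$ has a solution on every branch; see [12]. Ding, Sun and Ye point out that the approach through branches is unavailable for matrices [5, Sect. 5]. They also embed $n$ scalar constraints in the diagonal of one matrix constraint [5, Sect. 8], which accounts for $2^n$ branches. This suggests a question: how many branches is one matrix constraint worth?

We give two answers in terms of the integer $D_n$ defined in (3) below. The first is that $\Omega$ does have branches in a limit. Suitable linear images of $\Omega$ converge to a union of exactly $D_n$ polyhedral cones (Theorem 3.1). The second is that a fraction $2^{-n}$ of these branches can carry solutions simultaneously (Theorem 4.1). This gives
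$$2^{-n}D_n\le s_n\le D_n,\qquad s_n=(\pi/2)^{n^2/2+O(n)}. \tag{2}$$
Thus each dimension of the semidefinite cone asymptotically contributes a factor $\pi/2$, whereas each dimension of an orthant contributes a factor $2$.

Existence and uniqueness for (1) were studied by Gowda and Song [8]. The closest work on counting concerns complex solutions. Nie, Ranestad and Sturmfels [13] identified the algebraic degrees of semidefinite programming with the bidegrees of the variety $XY=0$, and Graf von Bothmer and Ranestad [9] found a formula for them. Fawzi and Safey El Din [6] showed that some of these degrees are at least $2^{n^2/20}$. The results of [9,13] give the upper bound in (2), but they do not say how many solutions can be real and semidefinite. We are not aware of an earlier version of the lower bound in (2) or of the polyhedral limit of $\Omega$.

Several known ideas enter the construction. Families of disjoint paths describe Gröbner degenerations of a single symmetric matrix of bounded rank; see Conca [4] and, for the viewpoint of sums of rank one matrices, Sturmfels and Sullivant [18]. Our treatment of the equation $XY=0$ is modeled on the degeneration of the diagonal of a Grassmannian into products of Schubert varieties [1]. Lifting real solutions from a degeneration is a standard method [17].

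Section 2 collects background material. Section 3 derives the limiting branches, and Sect. 4 counts solutions. Section 5 draws consequences for SDCMPCC and compares it with MPCC. Two longer proofs are given in the Appendix.

## 2 Preliminaries and preliminary results

We use the following notation.

- $[n]=\{1,\dots,n\}$, and $I^c=[n]\setminus I$ for $I\subseteq[n]$.
- $Z_{IJ}$ is the submatrix of $Z$ with rows $I$ and columns $J$. An empty determinant equals $1$.
- $\operatorname{Diag}(Z)$ is the diagonal part of $Z$, and $I_n$ is the identity matrix.
- $\mathcal A$ denotes a real linear map $\mathcal S^n\times\mathcal S^n\to\mathcal S^n$, extended to complex matrices when needed. In particular, $\mathcal A_M(X,Y):=Y-MX$.

Let $B$ be the $n\times n$ Pascal matrix, $B_{ij}=\binom{i-1}{j-1}$. Define
$$\psi_I:=\sum_{J\subseteq[n],\,|J|=|I|}\det B_{IJ},\qquad D_n:=\sum_{I\subseteq[n]}\psi_I\,\psi_{I^c}. \tag{3}$$

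### 2.1 Background on the complementarity set

Let $V$ be the set of pairs of complex symmetric matrices of order $n$ with $XY=0$.

**Theorem 2.1** ([13] and [9, Theorem 1.1 and Proposition 2.1]) *The variety $V$ has pure dimension $N$, and the degrees of its irreducible components add up to $D_n$.*

In detail, the components are given by $\operatorname{rank}X\le r$ and $\operatorname{rank}Y\le n-r$, for $0\le r\le n$. They are linear spaces for $r=0,n$. For the other values of $r$, their bidegrees are the numbers $\delta(m,n,r)=\sum\psi_I\psi_{I^c}$, where $I$ runs over the sets of size $n-r$ with element sum $m$. The degree is the sum of the bidegrees; see also [3, proof of Theorem B].

**Lemma 2.1** *For every $\mathcal A$, the set $V\cap\mathcal A^{-1}(Q)$ has at most $D_n$ points for almost every $Q\in\mathcal S^n$.*

*Proof* Since $\dim V=N$, the fibers of $\mathcal A|_V$ are finite outside a proper complex algebraic subset of the target. The real points of that subset form a null set. A finite fiber has at most $D_n$ points by the Bézout inequality [10]. □

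Let $\Omega^\circ:=\{(X,Y)\in\Omega: X+Y\succ0\}$ be the set of strictly complementary pairs, and let $\Pi$ be the metric projection onto $\mathcal S^n_+$. The map $Z\mapsto(\Pi(Z),\Pi(Z)-Z)$ is a homeomorphism from $\mathcal S^n$ onto $\Omega$, with inverse $(X,Y)\mapsto X-Y$. It is analytic on the nonsingular matrices and maps them onto $\Omega^\circ$. Hence $\Omega^\circ$ is an analytic manifold of dimension $N$, open and dense in $\Omega$.

**Definition 2.1** A point $p\in\Omega^\circ$ is *regular for $\mathcal A$* if $\mathcal A$ is injective on the tangent space of $\Omega^\circ$ at $p$.

In this case $\mathcal A$ maps a neighborhood of $p$ in $\Omega$ diffeomorphically onto a neighborhood of $\mathcal Ap$. In particular, if $(X,MX+Q)$ is regular for $\mathcal A_M$, then $X$ is a strongly regular solution of (1).

### 2.2 Background on lattice paths

A *cell* is a pair $(a,b)$ with $1\le a\le b\le n$, and its *level* is $b-a$. The entries indexed by cells are coordinates on $\mathcal S^n$. A *path with source $i$* starts at $(1,i)$, takes steps
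$$(a,b)\to(a+1,b)\quad\text{or}\quad(a,b)\to(a,b-1),$$
and stops on reaching a diagonal cell $(j,j)$. It has $i$ cells, one on each level below $i$. There are $B_{ij}$ paths with source $i$ and end $(j,j)$.

A *family on $I$* consists of pairwise disjoint paths, one with each source $i\in I$. The row index changes by $0$ or $1$ at each step. Therefore, of two disjoint paths, the one with the smaller source has the smaller row index on every common level. By the Lindström–Gessel–Viennot lemma [7], $\det B_{IJ}$ counts the families on $I$ with ends $(j,j)$, $j\in J$. So all minors of $B$ are nonnegative, and there are $\psi_I$ families on $I$.

A family is determined by its set of cells. Indeed, it has $|\{i\in I:i>d\}|$ cells on level $d$. These numbers determine $I$, and the order just described assigns the cells to the paths.

We also need the following auxiliary estimate.

**Proposition 2.1** *For every $n\ge1$,*
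$$2^{-n/2}(\pi/2)^{n^2/2}\le D_n\le 4^n(\pi/2)^{n^2/2}.$$

*Proof* The proof is given in the Appendix. □

## 3 Expression of the limiting branches

**Definition 3.1** A *diagram* $F=(F^X,F^Y)$ consists of a family $F^X$ on some $I\subseteq[n]$ and a family $F^Y$ on $I^c$. Paths of $F^X$ may meet paths of $F^Y$. Let $L_F$ be the space of pairs $(X,Y)\in\mathcal S^n\times\mathcal S^n$ such that $X$ vanishes on the cells outside $F^X$ and $Y$ vanishes on the cells outside $F^Y$. The *branch* of $F$ is the polyhedral cone
$$C_F:=\{(X,Y)\in L_F: X_{aa}\ge0,\ Y_{aa}\ge0\ \text{ for all } a\in[n]\}.$$

There are $D_n$ diagrams. Each $L_F$ has $1+\dots+n=N$ free coordinates, and exactly $n$ of them are diagonal entries. Let $L_F^*$ be the subset of $L_F$ on which all $N$ coordinates are nonzero. By Sect. 2.2, the sets $L_F^*$ are pairwise disjoint.

For $t>0$, define an invertible linear operator on $\mathcal S^n$ by
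$$(T_tX)_{ab}:=t^{\,2n^2(a+b)-(a-b)^2}X_{ab}, \tag{4}$$
and let it act on pairs componentwise.

### 3.1 Lifting the branches

The first lemma is used to show that the factor $t^{-(a-b)^2}$ can concentrate a rank one matrix on any given path.

**Lemma 3.1** *Let $\rho$ be a path with source $i$. There are integers $\nu_1,\dots,\nu_i\in[0,(n-1)^2]$ such that*
$$\nu_a+\nu_b\ge(a-b)^2\qquad(1\le a\le b\le i),$$
*with equality if and only if $(a,b)\in\rho$.*

*Proof* Read $\rho$ backwards from its end $(j,j)$. Each further cell contains one index that has already occurred and one new index. The required equalities therefore determine integers $\nu_1,\dots,\nu_i$ successively, starting from $\nu_j=0$.

Put $e(a,b):=\nu_a+\nu_b-(a-b)^2$ for $a,b\in[i]$. This function vanishes on the union $\hat\rho$ of $\rho$ and its mirror image in the diagonal. The set $\hat\rho$ is a lattice path from $(1,i)$ to $(i,1)$ with the same two steps.

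For $b<i$, let $a_b$ be the row in which $\hat\rho$ passes from column $b+1$ to column $b$. The difference $e(a,b+1)-e(a,b)$ is affine in $a$ with slope $2$, and it vanishes at $a_b$. Hence
$$e(a,b+1)-e(a,b)=2(a-a_b).$$
Fix $a$, and let $\hat\rho$ meet row $a$ in the columns $b',\dots,b''$. Then $a_b>a$ for $b<b'$, and $a_b<a$ for $b\ge b''$. So $e(a,\cdot)$ decreases strictly up to $b'$, vanishes on $[b',b'']$, and then increases strictly. This proves the inequality and its equality case.

Finally, $\nu_a=e(a,a)/2\ge0$. Every index occurs in a cell of $\rho$, so $\nu_a\le(n-1)^2$. □

We attach one such rank one matrix to each of the $n$ paths of a diagram. The other factor in (4) allows us to make their ranges orthogonal by a correction that vanishes in the limit.

**Proposition 3.1** *For each diagram $F$ there is an analytic map $\varphi_F$, defined on an open neighborhood of $\{0\}\times L_F^*$ in $\mathbb R\times L_F^*$ and with values in $\mathcal S^n\times\mathcal S^n$, such that*

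(i) *$\varphi_F(0,\xi)=\xi$;*

(ii) *$\varphi_F(t,\xi)\in T_tV$ if $t>0$;*

(iii) *$\varphi_F(t,\xi)\in T_t\Omega^\circ$ if $t>0$ and $\xi\in C_F$.*

*Proof* The proof is given in the Appendix. □

Call $(\mathcal A_0,Q_0)$ *admissible* if, for every diagram $F$, the restriction of $\mathcal A_0$ to $L_F$ is bijective and the point $\xi_F\in L_F$ with $\mathcal A_0\xi_F=Q_0$ lies in $L_F^*$.

**Lemma 3.2** *Let $(\mathcal A_0,Q_0)$ be admissible. For all $(t,\mathcal A,Q)$ near $(0,\mathcal A_0,Q_0)$ with $t>0$, there are $D_n$ distinct real points $p_F\in T_tV$ with $\mathcal Ap_F=Q$. They satisfy $p_F\to\xi_F$ as $(t,\mathcal A,Q)\to(0,\mathcal A_0,Q_0)$. If $\xi_F\in C_F$, then $T_t^{-1}p_F$ lies in $\Omega^\circ$ and is regular for $\mathcal AT_t$.*

*Proof* Consider the equation $\mathcal A\varphi_F(t,\xi)=Q$. At $(0,\mathcal A_0,Q_0)$ it has the solution $\xi_F$, and its derivative in $\xi$ there is $\mathcal A_0|_{L_F}$. The implicit function theorem gives a solution $\xi$ near $\xi_F$ at which the derivative is still invertible. Put $p_F:=\varphi_F(t,\xi)$. These points are distinct because the $\xi_F$ are.

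If $\xi_F\in C_F$, then $T_t^{-1}\varphi_F(t,\cdot)$ maps a neighborhood of $\xi$ in $L_F$ into $\Omega^\circ$. Its composition with $\mathcal AT_t$ has an invertible derivative at $\xi$. Thus $\mathcal AT_t$ maps the $N$-dimensional tangent space of $\Omega^\circ$ onto $\mathcal S^n$, which is regularity. □

### 3.2 Convergence to the union of the branches

**Theorem 3.1** *In the sense of Painlevé–Kuratowski convergence,*
$$\lim_{t\downarrow0}T_t\Omega=\bigcup_F C_F,$$
*where $F$ runs over the $D_n$ diagrams.*

*Proof* By Proposition 3.1, the inner limit contains $C_F\cap L_F^*$. Being closed, it contains $C_F$.

Conversely, let $t_k\downarrow0$ and $q_k\in\Omega$ be such that $p_k:=T_{t_k}q_k\to p$. By density we may take $q_k\in\Omega^\circ$. The diagonal entries of $p$ are nonnegative, so it suffices to show that $p$ lies in some $L_F$. Suppose that it does not.

For each $F$, the $N$ coordinate vectors of $L_F$ are then linearly independent even after any one of them is replaced by $p$. A generic $\mathcal A_0$ maps each of these finitely many independent systems to a basis of $\mathcal S^n$. By Cramer's rule, $(\mathcal A_0,\mathcal A_0p)$ is admissible.

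Choose $\mathcal A_k\to\mathcal A_0$ such that $q_k$ is regular for $\mathcal A_kT_{t_k}$. This is possible because injectivity on a fixed $N$-dimensional subspace is a dense condition. Let $U$ be an open ball around $p$ whose closure contains no $\xi_F$, and fix a large $k$.

For every $Q$ near $\mathcal A_kp_k$, Lemma 3.2 gives $D_n$ points of $T_{t_k}V\cap\mathcal A_k^{-1}(Q)$ outside $U$. The regularity of $q_k$ gives one more point inside $U$. This contradicts Lemma 2.1 for the map $\mathcal A_kT_{t_k}$. □

*Example 3.1* For $n=2$, the free coordinates of the six branches are
$$\{X_{11},X_{12},X_{22}\},\qquad\{X_{11},Y_{12},Y_{11}\},\qquad\{X_{11},Y_{12},Y_{22}\},$$
together with the three sets obtained by exchanging $X$ and $Y$.

## 4 The number of solutions

**Theorem 4.1** *Let $n\ge1$.*

(i) *For every $M$, problem (1) has at most $D_n$ solutions for almost every $Q$, and at most $D_n$ strongly regular solutions for every $Q$.*

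(ii) *There are $M$ and $Q$ for which the system $XY=0$, $Y=MX+Q$ has exactly $D_n$ complex symmetric solutions, all of them real. At least $2^{-n}D_n$ of them lie in $\Omega^\circ$ and are regular for $\mathcal A_M$.*

*Consequently $2^{-n}D_n\le s_n\le D_n$, and*
$$2^{-3n/2}(\pi/2)^{n^2/2}\le s_n\le4^n(\pi/2)^{n^2/2}.$$

*Proof* (i) The first claim is Lemma 2.1 for $\mathcal A_M$. Any finite number of distinct strongly regular solutions persist, and remain distinct, for all $Q'$ near $Q$. This gives the second claim.

(ii) Use the cells as coordinates. Choose $M_0$ and $Q_0$ so that every square submatrix of the $N\times(N+1)$ matrix $[M_0,\,Q_0]$ is nonsingular; a Cauchy matrix will do. Then any $N$ columns of $[-M_0,\,I_N,\,Q_0]$ are linearly independent. Hence $(\mathcal A_{M_0},Q_0)$ is admissible. Let $\xi_F$ be the corresponding points.

Let $\sigma=(\sigma^X,\sigma^Y)$ be a pair of operators on $\mathcal S^n$, each of which changes the signs of some diagonal entries and fixes all other entries. There are $4^n$ such pairs. Put
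$$M_\sigma:=\sigma^YM_0\sigma^X,\qquad Q_\sigma:=\sigma^YQ_0.$$
Since $\sigma$ preserves every $L_F^*$, the pair $(\mathcal A_{M_\sigma},Q_\sigma)$ is admissible, with points $\sigma\xi_F$.

Each $\xi_F$ has exactly $n$ nonzero diagonal entries. So $\sigma\xi_F\in C_F$ for exactly a fraction $2^{-n}$ of the pairs $\sigma$. By averaging, we can fix $\sigma$ such that this holds for at least $2^{-n}D_n$ diagrams.

Fix a small $t>0$. Choose $Q'$ near $Q_\sigma$ and outside the null set of Lemma 2.1 for $\mathcal A_{M_\sigma}T_t$. Define
$$M:=T_t^{-1}M_\sigma T_t,\qquad Q:=T_t^{-1}Q',$$
so that $\mathcal A_{M_\sigma}T_t=T_t\mathcal A_M$. Apply Lemma 3.2 at $(t,\mathcal A_{M_\sigma},Q')$. The points $T_t^{-1}p_F$ are $D_n$ distinct real solutions of the system, and by the choice of $Q'$ there are no other complex solutions. Those with $\sigma\xi_F\in C_F$ lie in $\Omega^\circ$ and are regular for $\mathcal A_M$.

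The final inequalities follow from Proposition 2.1. □

*Example 4.1* We show that $s_n=D_n$ for $n\le3$. For $c<1$ with $c\ne0$, consider
$$Y=I_n-X+c\operatorname{Diag}(X). \tag{5}$$
Let $u\in\{0,\pm1\}^n$ have $k\ge1$ nonzero entries. Up to sign there are $(3^n-1)/2$ such vectors; they are the eigenvectors of the Fermat quartic, cf. [2]. Put
$$\lambda=1/(k-c),\qquad X=\lambda uu^T,\qquad R=\operatorname{Diag}(uu^T).$$
Then $Yu=0$, and every eigenvalue of $Y$ on $u^\perp$ equals $1$ or $k\lambda$. Hence $(X,Y)\in\Omega^\circ$.

A tangent vector $(X',Y')$ at this point has $X'=uh^T+hu^T$ for some $h$. It satisfies $X'Y+XY'=0$, that is, $Yh+\lambda Y'u=0$. If also $Y'=-X'+c\operatorname{Diag}(X')$, this becomes
$$c(3R-I_n)h=2(u^Th)u.$$
It follows that $h=Rh$ and $ch=(u^Th)u$. Since $c\notin\{0,k\}$, we get $h=0$. So these solutions are regular.

Now take $c=1/2$. Then (5) is equivalent to $X=2I_n-Y-\operatorname{Diag}(Y)$. After division by $2$, this is (5) with $c=-1$ and the two matrices exchanged. So there are also $(3^n-1)/2$ regular solutions with $\operatorname{rank}Y=1$. The solutions $(0,I_n)$ and $(2I_n,0)$ are regular as well, since the linear operator in (5) is invertible. Therefore
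$$s_1=2,\qquad s_2=1+4+1=6,\qquad s_3=1+13+13+1=28.$$

*Remark 4.1* We do not know whether $s_n=D_n$ for $n\ge4$. The only loss in Theorem 4.1 comes from the $n$ sign conditions on each branch.

## 5 Consequences for SDCMPCC and comparison with MPCC

An MPCC with $m$ complementarity pairs, affine constraints and a convex objective has at most $2^m$ strict local minimizers, since each branch contains at most one. For SDCMPCC, no bound of the form $2^{O(n)}$ holds, even under the linear independence constraint qualification of [5].

**Corollary 5.1** *Let $M$ and $Q$ be as in Theorem 4.1(ii), and let $f$ be continuously differentiable. The problem*
$$\min f(X)\quad\text{s.t.}\quad \mathcal S^n_+\ni X\perp-(MX+Q)\in-\mathcal S^n_+ \tag{6}$$
*has at least $2^{-n}D_n$ strict local minimizers at which strict complementarity and SDCMPCC LICQ [5, Theorem 6.1(ii)] hold. All of these are S-stationary [5, Definition 5.1].*

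*Proof* The regular solutions in Theorem 4.1(ii) are isolated feasible points, hence strict local minimizers. At each of them, the index set $\beta$ of [5] is empty and $\operatorname{gph}N_{\mathcal S^n_+}$ is locally an analytic manifold. By [5, Proposition 3.2], the multipliers $(\Gamma^G,\Gamma^H)$ allowed in both definitions form its normal space, which has dimension $N$.

Consider the map $(\Gamma^G,\Gamma^H)\mapsto\Gamma^G-M^*\Gamma^H$ on this space. An element of its kernel is orthogonal both to the tangent space and to $\{(X,-MX):X\in\mathcal S^n\}$. By regularity these two subspaces span $\mathcal S^n\times\mathcal S^n$. So the map is injective, which is SDCMPCC LICQ. It is then also surjective and takes the value $-\nabla f(X)$, which is S-stationarity. □

The embedding in [5, Sect. 8] turns $n$ scalar constraints into one matrix constraint of order $n$. The reverse passage can require quadratically many scalar constraints, even when the feasible set is finite.

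**Corollary 5.2** *Suppose that the feasible set of (6) is an affine image of the feasible set of an MPCC with affine constraints and $m$ complementarity pairs, in any number of variables. Then*
$$m\ge\tfrac12n^2\log_2(\pi/2)-\tfrac32n>0.325\,n^2-1.5\,n.$$
*The same bound holds for a convex formulation with $m$ binary variables.*

*Proof* In either case the feasible set of (6) is a union of at most $2^m$ convex sets. It is finite, so each of these sets has at most one point. Hence $2^m\ge2^{-n}D_n$, and Proposition 2.1 applies. □

## 6 Appendix

**Proof of Proposition 2.1** Let $P:=BB^T$, so that $P_{ij}=\binom{i+j-2}{i-1}$, and put $g_I:=\det P_{II}$. By the Cauchy–Binet formula, all minors of $P$ are nonnegative and $g_I=\sum_J(\det B_{IJ})^2$. Since the minors of $B$ are nonnegative, the Cauchy–Schwarz inequality gives
$$g_I\le\psi_I^2\le2^ng_I. \tag{7}$$

Let $K$ be the set of odd numbers in $[n]$. We use the following case of Skandera's inequalities [15]: if all minors of an $n\times n$ matrix $P$ are nonnegative, then
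$$\det P_{II}\,\det P_{I^cI^c}\le\det P_{KK}\,\det P_{K^cK^c}\qquad\text{for all } I\subseteq[n].$$
This can also be read from [16, (4.3), Proposition 4.3 and Theorem 4.4]. The left side is a sum of some of the Temperley–Lieb immanants of $P$, which are nonnegative, and the right side is the sum of all of them. With $g:=g_Kg_{K^c}$, we obtain from (7) that
$$\sqrt g\le D_n\le4^n\sqrt g. \tag{8}$$

For a weight $w$ on $\mathbb R$, let $H(w)$ be the Gram matrix of the polynomials $x^{i-1}/(i-1)!$, $i\in[n]$, in $L^2(w\,dx)$. For $w_0(x)=\frac12e^{-|x|}$, the entry $H(w_0)_{ij}$ equals $P_{ij}$ when $i+j$ is even and $0$ otherwise. Hence $\det H(w_0)=g$.

The weight $w_1(x)=1/(2\cosh x)$ satisfies $w_0\le w_1\le2w_0$. So $H(w_0)\preceq H(w_1)\preceq2H(w_0)$, and
$$g\le\det H(w_1)\le2^ng. \tag{9}$$
The monic orthogonal polynomials for $w_1$ are rescaled Meixner–Pollaczek polynomials, with parameters $\lambda=1/2$ and $\phi=\pi/2$ in [11, Sect. 9.7]. The one of degree $k$ has squared norm $(\pi/2)^{2k+1}(k!)^2$. Therefore
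$$\det H(w_1)=\prod_{k=0}^{n-1}(\pi/2)^{2k+1}=(\pi/2)^{n^2}.$$
Together with (8) and (9), this proves the proposition. □

**Proof of Proposition 3.1** In this proof, $O(t^k)$ denotes $t^k$ times a function of $(t,\xi)$ that is analytic near $\{0\}\times L_F^*$. Let $I$ be the set of sources of $F^X$.

*Step 1: one vector for each path.* Fix $i\in[n]$. Let $\rho$ be the path of $F$ with source $i$, and let $(j,j)$ be its end. For $(a,b)\in\rho$, let $\xi_{ab}$ be the corresponding entry of the first matrix of $\xi$ if $i\in I$, and of the second matrix otherwise.

Put $d_i:=\xi_{jj}$ and $u_j:=1$. Reading $\rho$ backwards, we see that the equations
$$d_iu_au_b=\xi_{ab},\qquad(a,b)\in\rho,$$
determine $u_1,\dots,u_i$ as Laurent monomials in the coordinates of $\xi$. With the integers of Lemma 3.1, define
$$v_i:=(t^{\nu_1}u_1,\dots,t^{\nu_i}u_i,0,\dots,0)^T.$$
Then $v_i=O(1)$, and for every cell $(a,b)$,
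$$t^{-(a-b)^2}d_i\,(v_iv_i^T)_{ab}=\begin{cases}\xi_{ab}&\text{if }(a,b)\in\rho,\\ O(t)&\text{otherwise.}\end{cases} \tag{10}$$

*Step 2: orthogonalization.* For $t\neq0$, let $\Lambda$ be the diagonal matrix with entries $t^{-2n^2a}$, $a\in[n]$, and put $\langle v,w\rangle_t:=(\Lambda v)^T(\Lambda w)$. Apply the Gram–Schmidt process in decreasing order of the index:
$$w_n:=v_n,\qquad w_i:=v_i-\sum_{k>i}\frac{\langle v_i,w_k\rangle_t}{\langle w_k,w_k\rangle_t}\,w_k.$$
We claim that
$$w_i=v_i+O(t^{n^2}). \tag{11}$$
This is clear for $i=n$. Suppose that it holds for all $k>i$.

The vector $v_k$ is supported on $[k]$. Its $k$th entry has the form $t^\nu u$, where $0\le\nu<n^2$ and $u$ does not vanish on $L_F^*$. The $k$th entry of $w_k$ is therefore $t^\nu(u+O(t))$. The earlier entries contribute $O(t^{-4n^2(k-1)})$ to $\langle v_k,w_k\rangle_t$. Hence
$$\langle w_k,w_k\rangle_t=\langle v_k,w_k\rangle_t=t^{-4n^2k+2\nu}\,(u^2+O(t)).$$
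Since $v_i$ is supported on $[i]$, we have $\langle v_i,w_k\rangle_t=O(t^{-4n^2i})$. The coefficient of $w_k$ in the definition of $w_i$ is thus $O(t^{4n^2(k-i)-2\nu})$, which is $O(t^{2n^2})$. This proves (11).

*Step 3: the complementary pair.* Define
$$X:=\sum_{i\in I}d_i(\Lambda w_i)(\Lambda w_i)^T,\qquad Y:=\sum_{i\in I^c}d_i(\Lambda w_i)(\Lambda w_i)^T.$$
For $t>0$, the vectors $v_i$ are linearly independent, so the vectors $\Lambda w_i$ form an orthogonal basis of $\mathbb R^n$. Hence $XY=0$. If $\xi\in C_F$, then every $d_i$ is positive, and $(X,Y)\in\Omega^\circ$.

By (4),
$$(T_tX)_{ab}=t^{-(a-b)^2}\sum_{i\in I}d_i\,(w_iw_i^T)_{ab},$$
and likewise for $Y$. Since $(a-b)^2<n^2$, formula (11) shows that replacing $w_i$ by $v_i$ changes this expression by $O(t)$. The paths within each family are disjoint, so (10) gives
$$T_t(X,Y)=\xi+O(t).$$
Thus $\varphi_F(t,\xi):=T_t(X,Y)$ extends analytically across $t=0$ and satisfies (i)–(iii). □
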